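# Generic quadratic growth on an initial time interval for the optimal control of parabolic equations under arbitrary final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control, on a time interval $]0,T[$, of a semilinear heat equation whose final state must belong to an arbitrary closed subset of $L^2$. The nonlinearity is smooth and globally Lipschitz. The control acts on an open subdomain, has a quadratic cost and is not subject to bounds. No qualification condition and no second order condition is assumed. We prove that, for almost every initial state, every local solution has quadratic growth with respect to the $L^2$ norm of the control on $]0,t[$ for all $t<T/4$, and Hölder growth for all $t<T$. Consequently, for almost every initial state the optimal control is unique, its initial part is Lipschitz stable, and the value function admits two-sided quadratic bounds. For a linear equation with quadratic running cost, quadratic growth at the global solution extends to all $t<T/2$. An example shows that the threshold $T/2$ cannot be increased.

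**Keywords.** Optimal control, parabolic equations, final state constraints, constraint qualification, quadratic growth, value function, prevalence.

**MSC.** 49K20, 49K40, 35Q93, 93B05.

## 1 Introduction

Quadratic growth of the cost around a local solution underlies most stability results and error estimates for nonconvex control problems governed by partial differential equations (see the survey [9]). When the final state is constrained, it is usually obtained in two stages. A qualification condition provides Lagrange multipliers, and the Hessian of the Lagrangian is then assumed to be positive on a critical cone.

Much effort has gone into weakening these assumptions. For box constraints on the control and finitely many integral constraints on the final state, Silva [17] developed a second order theory under Robinson's condition, which is weaker than the condition used in [3]. His main necessary condition is restricted to strictly critical directions; for the whole critical cone see the abstract results of Wachsmuth [19]. Strong solutions are treated in [2], and pointwise state constraints in [8].

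Two difficulties remain. First, qualification conditions fail for basic constraints. For instance, the heat equation with a prescribed final state does not satisfy the finite codimension property required by the classical multiplier rule [16]. Second, the positivity of the Hessian is an assumption on an unknown solution. In finite dimensions both assumptions are justified by the fact that they hold for almost all data [18]. It is therefore natural to ask how much quadratic growth a typical parabolic problem has when nothing is assumed about the final constraint.

In this article we address this question, with the initial state as the only parameter. The final cost is any nonnegative lower semicontinuous function on $L^2(\Omega)$, with the value $+\infty$ allowed. This covers arbitrary closed targets, and in particular null controls of minimal norm. As in Section 6 of [17], the control enters the equation linearly and the cost quadratically. We work in the setting suggested at the end of that section, with unbounded controls and a globally Lipschitz nonlinearity, and we impose no bounds at all on the control. The words "almost every" refer to product measures on Hilbert cubes (Definition 2.4).

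Our main result is Theorem 5.2. For almost every initial state, every local solution $\bar u$ and every $t<T/4$, there exists $c>0$ such that
$$J(u)\ge J(\bar u)+c\,\|u-\bar u\|^2_{L^2(]0,t[\times\Omega)}\quad\text{for all $u$ near $\bar u$ in }L^2.$$
A Hölder version holds for every $t<T$. Uniqueness and Lipschitz stability follow (Corollary 5.3).

The restriction to an initial interval cannot be avoided. In the linear-quadratic case, the estimate holds at the global solution for all $t<T/2$ (Theorem 6.1). However, there is a target, defined by a single polynomial equation, for which it fails for all $t>T/2$ and all initial states (Proposition 6.2). In dimension at most five and for data with bounded second derivatives, we recover the whole time interval in two cases: when a regular multiplier exists, and when the final cost is convex and the control acts everywhere (Theorem 5.4).

The closest earlier results known to us concern regular final costs. Cannarsa and Frankowska [6] relate optimal trajectories of semilinear problems to differentiability properties of the value function. In mean field control, Briani and Cardaliaguet [5] prove that minimizers are stable after any positive time, and Cardaliaguet and Souganidis [7] deduce that the value function is smooth on an open dense set. These stability arguments linearize the transversality condition, which is not available here. In [11], differentiability of the value function is derived from assumed growth conditions.

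Our proof starts from the semiconcavity of the value function $V$, which follows from null controllability. This is not enough, because Alexandrov's theorem fails in Hilbert spaces (see [4]), and because the optimality system amplifies a frequency $j$ by the factor $e^{jt}$. The main step is to show that, outside a set of small probability, $V$ differs from an explicit quadratic function by a term of curvature about $e^{-jT/2}$ along the initial values of rapidly decaying solutions of the linearized system. This gain compensates for the amplification up to time $T/4$. The underlying flatness is reminiscent of approximate inertial manifolds of exponential order [10]. We also use a convexity estimate of Agmon–Nirenberg type [1], and we combine polynomially decaying product measures with the Borel–Cantelli lemma as in [14].

Section 2 contains the setting and three auxiliary lemmas. Sections 3 and 4 give first order conditions and second order expansions. The main results are proved in Section 5, and Section 6 is devoted to the linear-quadratic case.

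## 2 Preliminaries

Let $T>0$ and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Let $\chi$ be the characteristic function of a nonempty open set $\omega\subseteq\Omega$. We set $Q_t=]0,t[\times\Omega$ and $Q=Q_T$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norms of $L^\infty(\Omega)$ and $L^2(Q_t)$ are $\|\cdot\|_\infty$ and $\|\cdot\|_{Q_t}$. The space $C_0(\Omega)$ consists of the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.

Let $(\phi_n)$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\mu_n$. Recall that $\mu_n$ is comparable to $n^{2/d}$ and that $\|\phi_n\|_\infty\le C\mu_n^{d/4}\le C\sqrt n$. We denote by $\Pi_j$ the orthogonal projection onto
$$X_j:=\operatorname{span}\{\phi_n\;;\ \mu_n\le 2j\}.$$

For $0<S\le T$ let $W(0,S)=L^2(0,S;H_0^1(\Omega))\cap H^1(0,S;H^{-1}(\Omega))$. We write $\mathcal W(S)$ for the space of pairs $w=(z,q)\in W(0,S)^2$ such that
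$$\mathcal Pw:=(\partial_tz-\Delta z,\ \partial_tq+\Delta q)\in L^2(Q_S)^2 .$$

**Lemma 2.1.** *Let $w=(z,q)\in\mathcal W(S)$ satisfy $|\mathcal Pw|\le L|w|+c_0$ a.e., where $L,c_0\ge0$ are constants. Let $t\in[0,S]$, $0<s\le1$ and $I=[t-s,t+s]\cap[0,S]$. Then*
$$\|w(t)\|_\infty\le Cs^{-d/4}\Big(\max_I\|w\|+c_0+\|z(0)\|_\infty+\|q(S)\|_\infty\Big),$$
*where $C$ depends only on $L$ and $\Omega$. The last term can be omitted if $S\notin I$.*

*Proof.* Define $2=r_0<\dots<r_d=\infty$ by $1/r_i-1/r_{i+1}=1/(2d)$. At time $h$, the heat semigroup maps $L^{r_i}$ to $L^{r_{i+1}}$ with norm at most $Ch^{-1/4}$. Apply Duhamel's formula forwards for $z$ and backwards for $q$, over a time $s/d$ or from the corresponding endpoint of $[0,S]$ if it is nearer. This turns an $L^{r_i}$ bound into an $L^{r_{i+1}}$ bound, at the price of a factor $Cs^{-1/4}$ and of reducing the radius of the interval by $s/d$. After $d$ steps we obtain the result. $\square$

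**Lemma 2.2.** *Given $S$ and $L$, there exist $C$ and $j_1$ with the following property. Let $w=(z,q)\in\mathcal W(S)$ satisfy $|\mathcal Pw|\le L|w|+|G|$ a.e., with $G$ square integrable. Then, for $j\ge j_1$ and $0\le\lambda\le j+1$,*
$$\max_{t\le S}e^{-\lambda t}\|w(t)\|\le C\Big(\|z(0)\|+\|\Pi_jq(0)\|+e^{-\lambda S}\|q(S)\|+\|e^{-\lambda t}G\|_{Q_S}\Big).$$

*Proof.* Let $M>0$ and $\psi(t)=\lambda t+Mt(2S-t)$. A Fourier coefficient $F$ of $e^{-\psi}z$ or of $e^{-\psi}q$ solves $F'=cF+B$, where $B$ is the corresponding coefficient of $e^{-\psi}\mathcal Pw$. Here $c=-\mu_n-\psi'$ for $z$ and $c=\mu_n-\psi'$ for $q$. Since $c'=2M$,
$$|F(t)|\le|F(0)|+\int_0^te^{-M(t-s)^2}|B(s)|\,ds\quad\text{if }c(t)\le0,$$
$$|F(t)|\le|F(S)|+\int_t^Se^{-M(t-s)^2}|B(s)|\,ds\quad\text{if }c(t)>0 .$$
For $z$ only the first case occurs. For $q$ the first case requires $\mu_n\le\lambda+2MS$, and hence $\mu_n\le 2j$ if $j\ge1+2MS$. By the Cauchy–Schwarz inequality and summation over the coefficients,
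$$e^{-\psi(t)}\|w(t)\|\le\|z(0)\|+\|\Pi_jq(0)\|+e^{-\psi(S)}\|q(S)\|+M^{-1/4}\|e^{-\psi}\mathcal Pw\|_{Q_S}.$$
Choose $M$ such that $M^{-1/4}L\sqrt S\le1/2$. The contribution of $L|w|$ is then absorbed by the maximum of the left-hand side. Since $0\le\psi-\lambda t\le MS^2$, the result follows. $\square$

Given $y_0\in C_0(\Omega)$ and $u\in L^2(Q)$, the state $y\in W(0,T)$ is the solution of
$$\partial_ty-\Delta y+\varphi(t,x,y)=\chi u\ \text{ in }Q,\qquad y=0\ \text{ on }]0,T[\times\partial\Omega,\qquad y(0)=y_0. \tag{2.1}$$
We consider the problem
$$V(y_0):=\inf_{u\in L^2(Q)}J(y_0,u),\qquad J(y_0,u):=\int_Q\Big[\tfrac12u^2+\ell(t,x,y)\Big]\,dx\,dt+g(y(T)). \tag{P}$$
We usually omit the arguments $(t,x)$, and we write $J(u)$ when $y_0$ is fixed. The following assumptions are in force throughout.

**(H1)** The functions $\varphi$ and $\ell$ are measurable and are $C^2$ in $y$. For $y$ in bounded sets, and uniformly in $(t,x)$, they are bounded together with their first two derivatives, and $\varphi_{yy},\ell_{yy}$ are Lipschitz in $y$.

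**(H2)** For some constant $c$ we have $|\varphi_y|\le c$, $\ell\ge0$ and $|\ell_y|\le c(1+|y|)$.

**(H3)** The function $g:L^2(\Omega)\to[0,+\infty]$ is lower semicontinuous, and $J$ is finite for at least one pair $(y_0,u)$.

A constraint $y(T)\in\mathcal K$, with $\mathcal K$ closed, is imposed by setting $g=+\infty$ outside $\mathcal K$. A *local solution* is a control with finite cost that minimizes $J$ on a neighborhood in $L^2(Q)$.

The map $(y_0,u)\mapsto y$ is Lipschitz from $L^2(\Omega)\times L^2(Q)$ to $C([0,T];L^2(\Omega))$, and it sends weakly convergent sequences of controls to strongly convergent sequences of states. Hence $J$ is weakly lower semicontinuous, and (P) has a solution whenever $V(y_0)<\infty$. Moreover,
$$u_k\rightharpoonup u\ \text{ and }\ \limsup J(u_k)\le J(u)<\infty\quad\Longrightarrow\quad u_k\to u\ \text{ in }L^2(Q), \tag{2.2}$$
because these conditions imply $\limsup\|u_k\|_Q\le\|u\|_Q$.

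We recall two consequences of the global Carleman inequality (see [13] and [12]).

**Proposition 2.3.** *Let $0\le s<s'\le T$.*

(i) *Suppose that $-\partial_tq-\Delta q+bq=G$ in $]s,s'[\times\Omega$, with Dirichlet conditions and $|b(t,x)|\le c$. Then*
$$\|q(s)\|\le C\big(\|q\|_{L^2(]s,s'[\times\omega)}+\|G\|_{L^2(]s,s'[\times\Omega)}\big).$$

(ii) *Let $y$ be a state with control $u$ and let $h\in L^2(\Omega)$. There exists $v$, with $\|v\|_{L^2(]s,s'[\times\Omega)}\le C\|h\|$, such that $u+v$ steers (2.1) from $y(s)+h$ at time $s$ to $y(s')$ at time $s'$.*

*The constants depend only on $\Omega$, $\omega$, $c$ and $s'-s$.*

Our notion of genericity is of the type introduced in [15].

**Definition 2.4.** A *cube* is a set
$$\mathcal C=\Big\{y_c+\sum_nr_n\phi_n\;;\ |r_n|\le\sigma n^{-\gamma}\Big\},\qquad y_c\in C_0(\Omega),\quad\sigma>0,\quad\gamma\ge2 .$$
It is compact in $C_0(\Omega)$. It carries the probability $\mathbb P$ under which the $r_n$ are independent and uniformly distributed. A property holds for *almost every* $y_0\in C_0(\Omega)$ if it holds $\mathbb P$-almost surely on every cube.

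Such a property holds on a dense set, and countably many such properties hold simultaneously for almost every $y_0$.

Given $N$, a *cell* is a subset of $\mathcal C$ obtained by restricting $(r_1,\dots,r_N)$ to a closed box and $(r_n)_{n>N}$ to a Borel set. We use the notation
$$\delta^2F(y_0;h):=F(y_0+h)+F(y_0-h)-2F(y_0).$$

**Lemma 2.5.** *Let $D$ be a cell whose box has sides of length at least $s$. Let $\xi\in\operatorname{span}\{\phi_1,\dots,\phi_N\}$, let $l,b,M>0$ and let $F:D\to\mathbb R$ be continuous. Suppose that for every $y_0\in D$ there exists $\pi\in[-bl,bl]$ such that*
$$F(y_0+r\xi)\le F(y_0)+\pi r+br^2\quad\text{whenever }|r|\le4l\text{ and }y_0+r\xi\in D.$$
*Then, for all $y_0\in D$ outside a Borel set of probability at most $(6Nl\|\xi\|/s+20/M)\,\mathbb P(D)$, we have $y_0\pm l\xi\in D$ and*
$$\delta^2F(y_0;r\xi)\ge-Mbr^2\quad\text{for all }|r|\le l.$$

*Proof.* We first discard the points for which $y_0+[-3l,3l]\xi\not\subset D$. Their probability is at most $6Nl\|\xi\|\,\mathbb P(D)/s$. Let $B$ be the set of remaining points at which the conclusion fails. It is a Borel set, since $F$ is continuous.

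Suppose that $y_0+[-2l,2l]\xi\subset D$ and set $f(r)=F(y_0+r\xi)-br^2$. At each point of $[-2l,2l]$, the function $f$ has an upper supporting line with slope in $[-5bl,5bl]$. Thus $f$ is concave and the measure $m=-f''$ has mass at most $10bl$.

If $|r|\le l$ and $y_0+r\xi\in B$, then $m(]r-h,r+h[)>Mbh$ for some $0<h\le l$. By the weak type inequality for the maximal function, these values of $r$ form a set of measure at most $40l/M$. Integrating with respect to $y_0$, and using Fubini's theorem and the translation invariance of Lebesgue measure, we get $2l\,\mathbb P(B)\le(40l/M)\,\mathbb P(D)$. $\square$

## 3 First order optimality conditions

Set $H(y,p):=\ell(y)-p\varphi(y)$. The adjoint equation is
$$-\partial_tp-\Delta p=H_y(y,p)\ \text{ in }Q,\qquad p=0\ \text{ on }]0,T[\times\partial\Omega. \tag{3.1}$$
No final condition is imposed, and $p$ may blow up at time $T$.

**Definition 3.1.** A *process* consists of a control $u=\chi u$ with finite cost and a pair $a=(y,p)$ solving (2.1) and (3.1). We require that $a\in\mathcal W(S)\cap L^\infty(Q_S)^2$ for every $S<T$, and that the *residual* $f:=u+\chi p$ belong to $L^2(Q)$. We denote the process simply by $a$. Its *defect* is
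$$\varepsilon(a):=J(y(0),u)-V(y(0))+\|f\|_Q^2 .$$
The process is an *extremal* if $f=0$, and an *optimal extremal* if $\varepsilon(a)=0$.

The next lemma follows from the usual penalization argument of controllability theory.

**Lemma 3.2.** *Let $0\le\nu\le1/4$ and $0<t\le T$. Let $\hat u=\chi\hat u\in L^2(Q)$ be bounded on $Q_S$ for every $S<T$. Suppose that $u$ has finite cost and is a local minimizer of*
$$J(y_0,\cdot)-\tfrac\nu2\|\cdot-\hat u\|_{Q_t}^2 .$$
*Then $u$ is the control of a process $a$ with residual $f=\nu\mathbf 1_{Q_t}(u-\hat u)$. For $S<T$, the supremum of $|a|$ on $Q_S$ is bounded in terms of $S$, $\hat u$ and upper bounds for $\|y_0\|_\infty$ and $\|u\|_Q$.*

*In particular, every local solution of (P) is the control of an extremal.*

*Proof.* Let $I$ be the above functional without the term $g$. On a small closed ball centered at $u$, let $u_k$ minimize
$$u'\mapsto I(u')+\tfrac12\|u'-u\|_Q^2+k\|y'(T)-y(T)\|^2 ,$$
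where $y'$ is the state of $u'$. A weak limit point of $(u_k)$ has final state $y(T)$, so its value of $I$ is at least $I(u)$. Since $I$ is weakly lower semicontinuous, it follows that $u_k\to u$ strongly.

For large $k$, the control $u_k$ is therefore interior to the ball, and
$$u_k-\nu\mathbf 1_{Q_t}(u_k-\hat u)+(u_k-u)+\chi p_k=0,$$
where $p_k$ solves (3.1) along the state of $u_k$. Hence $\chi p_k\to f-u$ in $L^2(Q)$. By Proposition 2.3(i), $(p_k)$ is bounded in $W(0,S)$ for every $S<T$. A diagonal subsequence converges weakly to a solution $p$ of (3.1) with $u+\chi p=f$.

This identity gives $u=\chi u$ and $|u|\le2(|p|+|\hat u|)$. Thus $|\mathcal Pa|\le C(1+|a|+|\hat u|)$. The bound on $a$ follows from Proposition 2.3(i) and Lemma 2.1, applied on a slightly longer time interval. $\square$

## 4 Second order expansions for the value function

Fix $0<\tau<T$ and set $\tau':=(\tau+T)/2$. In this section all processes are bounded on $Q_{\tau'}$ by a number $R$, and constants may depend on $\tau$ and $R$. For a process $a=(y,p)$ define
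$$\Theta(s):=H(y+s,p)-H(y,p)-H_y(y,p)s .$$
Using (H1) for $|s|\le1$ and (H2) for $|s|\ge1$, we have $|\Theta'(s)|\le C|s|$ on $Q_{\tau'}$ for all real $s$.

**Lemma 4.1.** *Let $a$ be a process starting at $y_0$. Let $h\in C_0(\Omega)$ and $v\in L^2(Q_\tau)$, and let $y+\eta$ be the state on $Q_\tau$ associated with $y_0+h$ and $u+v$. There exists a control $u'$, equal to $u+v$ on $Q_\tau$, such that*
$$J(y_0+h,u')\le V(y_0)+\varepsilon(a)+\langle p(0),h\rangle+\int_{Q_\tau}\Big[fv+\tfrac12v^2+\Theta(\eta)\Big]+C\|\eta(\tau)\|^2. \tag{4.1}$$
*In particular, for $v=0$,*
$$V(y_0+h)\le J(y_0+h,u')\le V(y_0)+\varepsilon(a)+\langle p(0),h\rangle+C\|h\|^2. \tag{4.2}$$

*Proof.* By Proposition 2.3(ii), extend $v$ to $]\tau,\tau'[$ so that $\eta(\tau')=0$, with norm at most $C\|\eta(\tau)\|$ on that interval. Set $v=0$ afterwards and $u'=u+v$. The final state is unchanged. Testing the equation of $\eta$ with $p$ gives
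$$J(y_0+h,u')-J(y_0,u)=\langle p(0),h\rangle+\int_{Q_{\tau'}}\Big[fv+\tfrac12v^2+\Theta(\eta)\Big]. \tag{4.3}$$
The part of the integral over $]\tau,\tau'[$ is at most $\|f\|_Q^2+C\|\eta(\tau)\|^2$. $\square$

By (H3) there is at least one optimal extremal. Applying (4.2) to it, we see that $V$ is finite everywhere and bounded on bounded sets. By Lemma 3.2, the optimal extremals starting in a bounded subset of $C_0(\Omega)$ are uniformly bounded on $Q_{\tau'}$. By (4.2) again, $V$ is continuous.

We now linearize the optimality system. A process satisfies
$$\mathcal Pa+\mathcal N(a)=(f,0),\qquad\mathcal N(y,p):=\big(\varphi(y)+\chi p,\ H_y(y,p)\big).$$
We set $\mathcal L_a:=\mathcal P+D\mathcal N(a)$, that is,
$$\mathcal L_a(z,q)=\big(\partial_tz-\Delta z+\varphi_y(y)z+\chi q,\ \ \partial_tq+\Delta q+H_{yy}(a)z-\varphi_y(y)q\big).$$
Then $|\mathcal Pw|\le C|w|+|\mathcal L_aw|$ for every $w$. If $a$ is a process and $a_*$ is an extremal, (H1) gives
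$$|\mathcal P(a-a_*)|\le C|a-a_*|+|f|,\qquad|\mathcal L_{a_*}(a-a_*)-(f,0)|\le C|a-a_*|^2 . \tag{4.4}$$

Finally, let $\zeta=(\alpha,\beta)\in\mathcal W(\tau)$ satisfy $\mathcal L_{a_*}\zeta=0$ and $\beta(\tau)=0$. For every $w=(z,q)\in\mathcal W(\tau)$, integration by parts yields
$$\langle q(0),\alpha(0)\rangle-\langle z(0),\beta(0)\rangle=\langle q(\tau),\alpha(\tau)\rangle+\int_{Q_\tau}\mathcal L_{a_*}w\cdot(\beta,-\alpha). \tag{4.5}$$
Differentiating $\langle\alpha,\beta\rangle$ in time, we also obtain
$$\int_{Q_\tau}\big[\chi\beta^2+H_{yy}(a_*)\alpha^2\big]=\langle\alpha(0),\beta(0)\rangle. \tag{4.6}$$

## 5 Growth properties without qualification conditions

### 5.1 An estimate for almost optimal processes

**Proposition 5.1.** *Let $0<\tau<T$ and $R>0$, and set $\rho_j:=e^{-j\tau/2}$. For almost every $y_0$ there exist $j_0,k\in\mathbb N$ and $C>0$ with the following property. Let $\bar a$ be an optimal extremal and $a$ a process, both starting at $y_0$, such that*
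$$|a|\le R\ \text{ and }\ |f|\le|a-\bar a|\ \text{ on }Q_{\tau'},\qquad\varepsilon(a)\le\varepsilon. \tag{5.1}$$
*If $\rho_{j_*+1}^3<\varepsilon\le\rho_{j_*}^3$ for some $j_*\ge j_0$, then*
$$\|\Pi_j(p-\bar p)(0)\|\le Cj^k\sqrt\varepsilon\qquad\text{for }j_0\le j\le j_*, \tag{5.2}$$
$$\|(a-\bar a)(t)\|\le C\sqrt\varepsilon\sum_{j=j_0}^{j_*}j^ke^{j(t-\tau/4)}\qquad\text{for }0\le t\le\tau. \tag{5.3}$$

*Proof.* Fix a cube $\mathcal C$, and enlarge $R$ so that it bounds on $Q_{\tau'}$ all optimal extremals starting in $\mathcal C$. In the first five steps, $j$ is a large integer, $\rho=\rho_j$ and $N=\dim X_j$.

The letter $K$ denotes quantities of the form $Cj^k$, which may change from line to line. Here $C$ and $k$ depend only on the data, $\mathcal C$, $\tau$ and $R$. Note that $N\le K$, that $\|h\|_\infty\le K\|h\|$ on $X_j$, and that $K\rho\to0$ as $j\to\infty$.

*First step: the coordinate directions.* By (4.2), Lemma 2.5 applies with $D=\mathcal C$, $F=V$, $\xi=\phi_n$ for $n\le N$, any $l\le1$ and $b=C/l$. Take $M=Nj^2$ and $l=l_1:=j^{-k_1}$, with $k_1$ large enough. We obtain a Borel set $\mathcal G_j'$, with $\mathbb P(\mathcal C\setminus\mathcal G_j')\le Cj^{-2}$, on which
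$$\delta^2V(y_0;r\phi_n)\ge-Kr^2\qquad\text{for }n\le N,\ |r|\le l_1. \tag{5.4}$$

Let $y_0\in\mathcal G_j'$, and let $a,\bar a$ satisfy (5.1) with $0<\varepsilon\le\rho^2$. Add (4.2) for $a$ with $h=r\phi_n$ to (4.2) for $\bar a$ with $h=-r\phi_n$. By (5.4),
$$-r\langle(p-\bar p)(0),\phi_n\rangle\le\varepsilon+Kr^2 .$$
The choice $r=\pm\sqrt\varepsilon$ gives
$$\|\Pi_j(p-\bar p)(0)\|\le K\sqrt\varepsilon. \tag{5.5}$$

*Second step: decomposition into cells.* Cover $\mathcal C$ by finitely many cells that overlap only in null sets. We choose the boxes with sides between $\rho/(2\sqrt N)$ and $\rho/\sqrt N$. By compactness, we can also require that on each cell the tails $\sum_{n>N}r_n\phi_n$ form a set of diameter at most $\rho^2$ in $C_0(\Omega)$.

In every cell $D$ that meets $\mathcal G_j'$, fix a point $y_0^*\in D\cap\mathcal G_j'$ and an optimal extremal $a_*=(y_*,p_*)$ starting there. We claim that every optimal extremal $a$ starting at a point $y_0\in D$ satisfies
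$$\|(a-a_*)(t)\|_\infty\le K\rho\,e^{jt/2}\qquad\text{for }0\le t\le\tau. \tag{5.6}$$

Set $m=\Pi_j(p-p_*)(0)$. Use (4.2) for $a$ to bound $V(y_0^*+r\phi_n)$, and use it for $a_*$ to bound $V(y_0)$ and $V(y_0^*-r\phi_n)$. Adding the three inequalities and using (5.4), we get
$$-r\langle m,\phi_n\rangle\le\rho\|m\|+K(\rho^2+r^2).$$
Choose $n$ with $|\langle m,\phi_n\rangle|\ge\|m\|/\sqrt N$ and take $r=\pm2\sqrt N\rho$. This gives $\|m\|\le K\rho$.

By (4.4) and Lemma 2.2 with $S=\tau$ and $\lambda=j/2$, we obtain $\|(a-a_*)(t)\|\le K\rho e^{jt/2}$ on $[0,\tau]$. The same bound holds on $[\tau,\tau']$, because there $\rho e^{jt/2}\ge1$. Lemma 2.1 with $S=\tau'$ and $s=1/j$ now proves (5.6).

If $y_0\in D\cap\mathcal G_j'$ and $a,\bar a$ are as in the first step, the same argument applies to $a-\bar a$, starting from (5.5). Therefore (5.6) also holds for these processes $a$.

*Third step: rapidly decaying solutions of the linearized system.* Fix a cell as above and write $\mathcal L=\mathcal L_{a_*}$. Consider the space
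$$\mathcal Z:=\{\zeta=(\alpha,\beta)\in\mathcal W(\tau)\;;\ \mathcal L\zeta=0,\ \alpha(0)\in X_j,\ \beta(\tau)=0\},$$
with the Hilbert norm
$$\|\zeta\|_{\mathcal Z}^2:=e^{2j\tau}\|\alpha(\tau)\|^2+\|e^{jt}\zeta\|_{Q_\tau}^2 .$$
By Lemma 2.2, an element of $\mathcal Z$ is determined by $\alpha(0)$ and $\Pi_j\beta(0)$. Hence $\dim\mathcal Z\le2N$.

Let $\|\zeta\|_{\mathcal Z}=1$ and $\xi=\alpha(0)$. The equation for $\alpha$ bounds $\Pi_j\alpha$ by $K$ in $H^1(0,\tau;L^2(\Omega))$, so that $\|\xi\|_\infty\le K$. The energy estimates and Lemma 2.1 then give $|\zeta|\le K$ on $Q_\tau$.

Let $a$ be an optimal extremal starting at $y_0\in D$. By (4.4) and (5.6), $|\mathcal L(a-a_*)|\le K\rho^2e^{jt}$. Since $\|\alpha(\tau)\|\le\rho^2$, identity (4.5) yields
$$\big|\langle(p-p_*)(0),\xi\rangle-\langle y_0-y_0^*,\beta(0)\rangle\big|\le K\rho^2. \tag{5.7}$$

Next, let $a$ be any of the processes for which (5.6) was proved, and let $|r|\le\rho$. Apply Lemma 4.1 with $h=r\xi$ and $v=-r\chi\beta$. The function $\eta_1:=\eta-r\alpha$ vanishes at $t=0$ and satisfies
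$$|\partial_t\eta_1-\Delta\eta_1|\le C|\eta_1|+C|r\alpha|\big(|y-y_*|+|r\alpha|\big).$$
By (5.6) and $\|e^{jt}\alpha\|_{Q_\tau}\le1$, the last term has norm at most $K\rho|r|$ in $L^2(Q_\tau)$. Consequently,
$$\max_{[0,\tau]}\|\eta_1\|\le K\rho|r|,\qquad\|\eta(\tau)\|\le K\rho|r| .$$
Moreover,
$$\big|\Theta(\eta)-\tfrac12H_{yy}(a_*)r^2\alpha^2\big|\le C|\eta_1|\big(|r\alpha|+|\eta_1|\big)+Cr^2\alpha^2\big(|a-a_*|+|r\alpha|\big),$$
and the integral of the right-hand side is at most $K\rho r^2$. Using (4.6), we conclude that for $|r|\le\rho$
$$V(y_0+r\xi)\le V(y_0)+\varepsilon(a)+r\Big(\langle p(0),\xi\rangle-\int_{Q_\tau}f\beta\Big)+\frac{r^2}2\langle\xi,\beta(0)\rangle+K\rho r^2. \tag{5.8}$$

*Fourth step: the matching lower bound.* If $\xi\neq0$, define
$$B(h):=\frac{\langle h,\beta(0)\rangle\langle h,\xi\rangle}{\|\xi\|^2}-\frac{\langle\xi,\beta(0)\rangle\langle h,\xi\rangle^2}{2\|\xi\|^4},$$
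so that $B(h+r\xi)=B(h)+r\langle h,\beta(0)\rangle+\frac{r^2}2\langle\xi,\beta(0)\rangle$. Set
$$F(y_0):=V(y_0)-\langle p_*(0),y_0\rangle-B(y_0-y_0^*).$$
By (5.7) and (5.8), for every $y_0\in D$ there exists $\pi$ with $|\pi|\le K\rho^2$ such that
$$F(y_0+r\xi)\le F(y_0)+\pi r+K\rho r^2\qquad\text{for }|r|\le\rho .$$

Choose $l_2=\rho j^{-k_2}$, with $k_2$ so large that $4l_2\le\rho$ and the term $6Nl_2\|\xi\|/s$ in Lemma 2.5 is at most $1/(Nj^2)$. Then choose $b=K\rho$ large enough for the hypothesis of that lemma to hold, and take $M=Nj^2$. Outside a subset of $D$ of probability at most $21\,\mathbb P(D)/(Nj^2)$, we obtain
$$\delta^2V(y_0;r\xi)\ge\big(\langle\xi,\beta(0)\rangle-K\rho\big)r^2\qquad\text{for }|r|\le l_2. \tag{5.9}$$
If $\xi=0$, this inequality holds at every point.

We apply this to each element of an orthonormal basis of $\mathcal Z$, and to each cell. Removing the exceptional sets from $\mathcal G_j'$ leaves a Borel set $\mathcal G_j$ with $\mathbb P(\mathcal C\setminus\mathcal G_j)\le Cj^{-2}$.

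Let $y_0\in D\cap\mathcal G_j$, and let $a,\bar a$ satisfy (5.1) with $0<\varepsilon\le\rho^3$. Add (5.8) for $a$ at $r$ to (5.8) for $\bar a$ at $-r$, and use (5.9). With $r=\pm j^{-k_2}\sqrt{\varepsilon/\rho}$ we get
$$\Big|\langle(p-\bar p)(0),\alpha(0)\rangle-\int_{Q_\tau}f\beta\Big|\le K\sqrt{\varepsilon\rho}\;\|\zeta\|_{\mathcal Z}. \tag{5.10}$$
This holds first for the basis elements, and then for all $\zeta\in\mathcal Z$ because $\dim\mathcal Z\le2N$.

*Fifth step: duality.* Keep $y_0$, $a$ and $\bar a$ as above. Let
$$\mathcal W_0:=\{(z,q)\in\mathcal W(\tau)\;;\ z(0)=0,\ \Pi_jq(0)=0\},$$
and define $\mathcal Tw:=(e^{-j\tau}q(\tau),\,e^{-jt}\mathcal Lw)$, with values in $L^2(\Omega)\times L^2(Q_\tau)^2$.

Write an element of $(\mathcal T\mathcal W_0)^\perp$ in the form $(e^{j\tau}\alpha_\tau,\,e^{jt}(\beta,-\alpha))$. The functional
$$w\mapsto\langle q(\tau),\alpha_\tau\rangle+\int_{Q_\tau}\mathcal Lw\cdot(\beta,-\alpha)$$
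vanishes on $\mathcal W_0$. Hence, on $\{z(0)=0\}$, it equals $\langle q(0),\xi\rangle$ for some $\xi\in X_j$.

Taking $q=0$ shows that $\beta$ is the solution by transposition of the second equation in $\mathcal L(\alpha,\beta)=0$, with $\beta(\tau)=0$. Taking $z=0$ shows that $\alpha$ is the solution by transposition of the first equation, with $\alpha(0)=\xi$ and $\alpha(\tau)=\alpha_\tau$. These solutions coincide with the weak ones. Thus $\zeta=(\alpha,\beta)$ belongs to $\mathcal Z$, and $\|\zeta\|_{\mathcal Z}$ is the norm of the given element.

By (4.5), the scalar product of this element with
$$\mathcal T(a-\bar a)-\big(0,\,e^{-jt}(f,0)\big)$$
is the expression estimated in (5.10). This vector therefore lies within distance $K\sqrt{\varepsilon\rho}$ of $\mathcal T\mathcal W_0$. In other words, there exists $w_j=(z_j,q_j)\in a-\bar a+\mathcal W_0$ such that
$$e^{-j\tau}\|q_j(\tau)\|+\big\|e^{-jt}\big(\mathcal Lw_j-(f,0)\big)\big\|_{Q_\tau}\le K\sqrt{\varepsilon\rho}.$$

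We now replace $a_*$ by $\bar a$. By Lemma 2.2 with $\lambda=j/2$, estimate (5.5) and the bound $\|f\|_Q\le\sqrt\varepsilon$,
$$\|w_j(t)\|\le K\sqrt{\varepsilon/\rho}\;e^{jt/2}.$$
Together with (5.6) for $\bar a$, this gives $\|e^{-jt}(\mathcal L_{\bar a}-\mathcal L)w_j\|_{Q_\tau}\le K\sqrt{\varepsilon\rho}$. Therefore
$$e^{-j\tau}\|q_j(\tau)\|+\big\|e^{-jt}\big(\mathcal L_{\bar a}w_j-(f,0)\big)\big\|_{Q_\tau}\le K\sqrt\varepsilon\,e^{-j\tau/4}. \tag{5.11}$$

*Sixth step: summation.* By the Borel–Cantelli lemma, $\mathbb P$-almost every $y_0$ belongs to $\mathcal G_j$ for all $j\ge j_0(y_0)$. Under the hypotheses of the proposition, (5.5) gives (5.2), and $w_j$ is defined for $j_0\le j\le j_*$.

Set $w_{j_*+1}:=a-\bar a$. By (4.4) and (5.6), the left-hand side of (5.11) for this function, with $j=j_*$, is at most $K\rho_{j_*}^2$. Since $\rho_{j_*}^3\le C\varepsilon$, it satisfies (5.11) as well.

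For $j_0\le j\le j_*$, the difference $w_{j+1}-w_j$ satisfies $z(0)=0$ and $\Pi_jq(0)=0$, and the residual $f$ cancels in its equation. Lemma 2.2 with $\lambda=j+1$ gives
$$\|(w_{j+1}-w_j)(t)\|\le K\sqrt\varepsilon\,e^{j(t-\tau/4)}.$$
The same lemma and (5.5) give $\|w_{j_0}(t)\|\le C(j_0)\sqrt\varepsilon$. Adding these estimates proves (5.3). $\square$

### 5.2 The main result

**Theorem 5.2.** *Suppose that (H1)–(H3) hold. Then almost every $y_0$ has the following property. Let $\bar u$ be a local solution of (P), and set $E(u):=J(u)-J(\bar u)$. Let $0<t<T$ and $0<\theta\le1$ satisfy*
$$\theta<\tfrac43\,(1-t/T). \tag{5.12}$$
*Then there exists $C>0$ such that*
$$\|u-\bar u\|_{Q_t}^2\le C\big(E(u)+E(u)^\theta\big) \tag{5.13}$$
*for all $u$ in a neighborhood of $\bar u$ in $L^2(Q)$. If $\bar u$ is a global solution, (5.13) holds for all $u\in L^2(Q)$.*

*In particular, one can take $\theta=1$ for every $t<T/4$.*

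*Proof. First step: global solutions.* Let $y_0$ satisfy the conclusion of Proposition 5.1 for all rational $\tau$ and $R$. Choose a rational $\tau\in]t,T[$ with $\theta<\frac43(1-t/\tau)$.

If $t<\tau/4$, the sum in (5.3) is bounded. Otherwise it is at most $j_*^{k+1}e^{j_*(t-\tau/4)}$, where $j_*\le\frac2{3\tau}\log(1/\varepsilon)$. In both cases, (5.1) implies for small $\varepsilon$ that
$$\max_{[0,t]}\|a-\bar a\|^2\le C\varepsilon^\theta. \tag{5.14}$$

For $0<\nu\le1/4$, the functional $J_\nu:=J-\frac\nu2\|\cdot-\bar u\|_{Q_t}^2$ is coercive and weakly lower semicontinuous. Let $u_\nu$ minimize it, and set $s_\nu:=\|u_\nu-\bar u\|_{Q_t}$. The controls $u_\nu$ are bounded in $L^2(Q)$. Lemma 3.2 therefore provides processes $a_\nu$ that are uniformly bounded on $Q_{\tau'}$.

On $Q_t$ we have $(1-\nu)(u_\nu-\bar u)=-\chi(p_\nu-\bar p)$, so that $|f_\nu|\le|a_\nu-\bar a|$. Moreover, $J_\nu(u_\nu)\le J(\bar u)$ gives
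$$\varepsilon(a_\nu)\le\tfrac\nu2s_\nu^2+\nu^2s_\nu^2\le\nu s_\nu^2 .$$
By (5.14), $s_\nu^2\le C(\nu s_\nu^2)^\theta$ for $\nu\le\nu_0$, with $\nu_0$ small enough.

If $\theta=1$, then $s_\nu=0$ for small $\nu$. If $\theta<1$, then $s_\nu^2\le C\nu^{\theta/(1-\theta)}$. On the other hand, the inequalities $J_\nu(u)\ge J_\nu(u_\nu)$ and $J(u_\nu)\ge J(\bar u)$ give
$$\|u-\bar u\|_{Q_t}^2\le\frac2\nu E(u)+s_\nu^2 .$$
This proves (5.13) when $\theta=1$. When $\theta<1$, take $\nu=\min\{\nu_0,E(u)^{1-\theta}\}$, or let $\nu\downarrow0$ if $E(u)=0$. Since $t<T$ is arbitrary, the global solution is unique.

*Second step: a countable family of modified problems.* Fix a smooth function $\vartheta\ge0$ with $\vartheta=0$ on $[-1,1]$ and $\vartheta(s)=s^2$ for $|s|\ge2$. Consider the running costs
$$\tilde\ell(t,x,y):=\ell(t,x,y)+\mathbf 1_{\{t<S\}}\,\vartheta\big(k(y-Y(t,x))\big),$$
where $S<T$ is rational, $k\in\mathbb N$ and $Y$ is a polynomial with rational coefficients. They satisfy (H1)–(H2) and form a countable family. For almost every $y_0$, the first step applies to all the corresponding costs $\tilde J$.

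Let $\bar u$ be a local solution of (P), with state $\bar y$. There exists $r_0>0$ such that $J(u)\ge J(\bar u)$ whenever $\|y-\bar y\|_Q\le r_0$. Otherwise, there would be controls $u_i=\chi u_i$ with $J(u_i)<J(\bar u)$ whose states converge to $\bar y$. They would converge weakly to $\bar u$, and then strongly by (2.2), contradicting local optimality.

By Lemma 3.2, $\bar y$ is continuous on $\overline{Q_S}$. Choose $Y$ with $|Y-\bar y|\le1/(2k)$ there, so that $\tilde J(\bar u)=J(\bar u)$. If $\tilde J(u)<J(\bar u)$, the inequality $s^2\le\vartheta(s)+4$ and the energy estimate give
$$\|y-\bar y\|_Q^2\le C\big(k^{-2}+T-S\big),$$
with $C$ independent of $k$ and $S$. For $S$ close to $T$ and $k$ large, this contradicts the choice of $r_0$. Thus $\bar u$ is the unique global minimizer of one of the costs $\tilde J$.

*Third step: return to (P).* Let $\mathcal B$ be the closed ball in $L^2(Q)$ with center $\bar u$ and radius $r$, where $\bar u$ is optimal in the ball of radius $2r$. Consider the processes provided by Lemma 3.2, with $\hat u=\bar u$, whose controls belong to $\mathcal B$.

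These controls are uniformly bounded on $Q_S$. For small $r$ they are therefore close to $\bar u$ in $L^{d+2}(Q_S)$, and parabolic regularity gives $|y-\bar y|\le1/(2k)$ on $Q_S$. Hence these processes are also processes of the modified problem, with the same cost.

A minimizer of $J$ on $\mathcal B$ is a local solution of (P). By the preceding observation it minimizes $\tilde J$, so it equals $\bar u$. Now let $u_\nu$ minimize $J_\nu$ on $\mathcal B$. Then $u_\nu\rightharpoonup\bar u$ as $\nu\downarrow0$, and the convergence is strong by (2.2). For small $\nu$, the control $u_\nu$ is thus interior to $\mathcal B$, and Lemma 3.2 applies. The argument of the first step, with Proposition 5.1 applied to the modified problem, proves (5.13) on $\mathcal B$. $\square$

**Corollary 5.3.** *For almost every $y_0$, problem (P) has a unique solution $\bar u$. Let $\bar p$ be its adjoint state and let $0<t<T/4$. There exists $C$ such that, for all $h\in C_0(\Omega)$ with $\|h\|_\infty\le1$, every solution $u_h$ starting at $y_0+h$ and its adjoint state $p_h$ satisfy*
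$$\|u_h-\bar u\|_{Q_t}+\|p_h(0)-\bar p(0)\|\le C\|h\| .$$
*Moreover, for these $h$,*
$$|V(y_0+h)-V(y_0)-\langle\bar p(0),h\rangle|\le C\|h\|^2 .$$

*Proof.* Uniqueness has already been proved. Apply Lemma 4.1, with $\tau>t$, to the extremal of $u_h$, with perturbation $-h$ and $v=0$. It provides a control starting at $y_0$ that equals $u_h$ on $Q_t$. Theorem 5.2, followed by (4.2) for $\bar u$, gives
$$
\begin{aligned}
c\|u_h-\bar u\|_{Q_t}^2&\le V(y_0+h)-V(y_0)-\langle p_h(0),h\rangle+C\|h\|^2\\
&\le\langle\bar p(0)-p_h(0),h\rangle+C\|h\|^2 .
\end{aligned}\tag{5.15}
$$
Proposition 2.3(i), applied to $p_h-\bar p$ on $]0,t[$, yields
$$\|p_h(0)-\bar p(0)\|\le C\big(\|u_h-\bar u\|_{Q_t}+\|h\|\big).$$
The first estimate follows from Young's inequality. The first line of (5.15) then gives the lower bound for $V$, and (4.2) gives the upper bound. $\square$

### 5.3 Quadratic growth on the whole time interval

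**Theorem 5.4.** *In addition to (H1)–(H3), suppose that $d\le5$ and that $\varphi_{yy}$ and $\ell_{yy}$ are bounded. For almost every $y_0$ the following holds. Let $\bar u$ be a local solution, with extremal $(\bar y,\bar p)$, and assume one of these conditions:*

(i) *$\omega=\Omega$ and $g$ is convex.*

(ii) *$\bar p\in W(0,T)$ and, for some $C$ and all $h$ small in $L^2(\Omega)$,*
$$g(\bar y(T)+h)\ge g(\bar y(T))+\langle\bar p(T),h\rangle-C\|h\|^2 .$$

*Then there exists $c>0$ such that $J(u)\ge J(\bar u)+c\|u-\bar u\|_Q^2$ for all $u$ near $\bar u$ in $L^2(Q)$.*

Case (i) includes a prescribed final state and pointwise bounds on the final state. Case (ii) includes the integral final costs and constraints of [17], when the integrands have bounded second derivatives and a Lagrange multiplier exists, as it does under Robinson's condition.

*Proof.* Let $u$ be close to $\bar u$ and have finite cost, and set $\eta=y-\bar y$. We claim that
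$$J(u)-J(\bar u)\ge\tfrac12\|u-\bar u\|_Q^2-C\big(\|\eta\|_{L^4(Q)}^2+\|\eta(T)\|^2\big). \tag{5.16}$$
In both cases $\bar p\in L^2(Q)$ and $|\Theta(\eta)|\le C(1+|\bar p|)\eta^2$. In case (ii), the claim follows from the computation (4.3), performed on $]0,T[$.

In case (i), the functions $\bar y+s\eta$ are states whose controls tend to $\bar u$ as $s\downarrow0$. Local optimality and the convexity of $g$ give
$$\int_Q\Big[\bar u\big(\partial_t\eta-\Delta\eta+\varphi_y(\bar y)\eta\big)+\ell_y(\bar y)\eta\Big]+g(y(T))-g(\bar y(T))\ge0.$$
Since $\bar p=-\bar u$, this implies $J(u)-J(\bar u)\ge\frac12\|u-\bar u\|_Q^2+\int_Q\Theta(\eta)$, and (5.16) follows.

Define $u_\nu$ and $s_\nu$ as in the third step of the proof of Theorem 5.2, now with $t=T$. It suffices to show that $s_\nu=0$ for some small $\nu$. Suppose the contrary, and fix a rational $\tau<T$.

Proposition 2.3(i) gives $\|(p_\nu-\bar p)(\tau)\|\le Cs_\nu$. For each fixed large $j$, estimate (5.2) gives $\|\Pi_j(p_\nu-\bar p)(0)\|=o(s_\nu)$. By Lemma 2.2, for $t<\tau$,
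$$\limsup_{\nu\downarrow0}\ s_\nu^{-1}\max_{[0,t]}\|a_\nu-\bar a\|\le Ce^{-j(\tau-t)}.$$
Letting $j\to\infty$, we see that $(y_\nu-\bar y)/s_\nu\to0$ in $L^2(Q_t)$ for every $t<T$.

These functions are bounded in $L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. This space embeds compactly in $C([0,T];L^2(\Omega))$ and, since $d\le5$, in $L^4(Q)$. Hence (5.16) gives $\frac\nu2s_\nu^2\ge\frac12s_\nu^2-o(s_\nu^2)$, a contradiction. $\square$

## 6 The linear-quadratic case

When the optimality system is linear, the method gives the exact threshold.

**Theorem 6.1.** *In addition to (H1)–(H3), suppose that $\varphi$ is affine in $y$ and that $\ell$ is a polynomial of degree at most two in $y$. Then, for almost every $y_0$, the global solution satisfies (5.13) for all $u$, whenever $0<t<T$, $0<\theta\le1$ and*
$$\theta<2\,(1-t/T).$$
*In particular, quadratic growth holds on $Q_t$ for every $t<T/2$.*

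*Proof.* We modify the proof of Proposition 5.1. The operator $\mathcal L_a=\mathcal L$ no longer depends on $a$, and $\mathcal L(a-a_*)=(f,0)$ exactly. Keep the first step. In place of the second, use the single cell $D=\mathcal C$ and any optimal extremal $a_*$ starting in it.

In the third step, (5.7) follows directly from (4.5). Moreover, $\eta=r\alpha$ and $\Theta(\eta)=\frac12H_{yy}r^2\alpha^2$. Thus (5.8) holds for all real $r$, with the last term replaced by $C\rho^4r^2$.

In the fourth step we can therefore take $l_2=j^{-k_2}$ and $b=K\rho^2$. This gives (5.9) with $K\rho^2$ in place of $K\rho$. For $\varepsilon\le\rho^2$, the choice $r=\pm l_2\sqrt\varepsilon/\rho$ yields (5.10) with the factor $K\rho\sqrt\varepsilon$.

The fifth step, which now needs no change of operator, gives (5.11) with $e^{-j\tau/2}$ in place of $e^{-j\tau/4}$.

In the last step, define $j_*$ by $\rho_{j_*+1}^2<\varepsilon\le\rho_{j_*}^2$. For $a-\bar a$, the left-hand side of (5.11) is at most $C\rho_{j_*}^2\le C\rho_{j_*}\sqrt\varepsilon$. The summation gives
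$$\|(a-\bar a)(t)\|\le C\sqrt\varepsilon\sum_{j=j_0}^{j_*}j^ke^{j(t-\tau/2)},\qquad j_*\le\tau^{-1}\log(1/\varepsilon).$$
Hence (5.14) holds for $\theta\le1$ with $\theta<2(1-t/\tau)$. The first step of the proof of Theorem 5.2 completes the argument. $\square$

**Proposition 6.2.** *Let $\omega=\Omega$ and $\varphi=\ell=0$. Set $c_n:=1/(n\sqrt{\mu_n})$, and let $g$ be the indicator function of*
$$\mathcal K:=\Big\{m\in L^2(\Omega)\;;\ \sum_n\big(\langle m,\phi_n\rangle^2-c_n^2\big)^2=0\Big\}.$$
*Let $0<t\le T$ and $2(1-t/T)<\theta\le1$. Then, for every $y_0$ and every global solution $\bar u$, inequality (5.13) fails in every neighborhood of $\bar u$.*

*In particular, there is no quadratic growth on $Q_t$ for $t>T/2$, and no Hölder growth of any order on $Q$.*

*Proof.* Set $x_n:=e^{-\mu_nT}\langle y_0,\phi_n\rangle$ and $\Gamma_n:=(1-e^{-2\mu_nT})/(2\mu_n)$. The elements of $\mathcal K$ have coefficients $m_n=\pm c_n$. The control of least norm reaching such an element has coefficients
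$$u_n(s)=e^{-\mu_n(T-s)}(m_n-x_n)/\Gamma_n,$$
and its cost is $\sum_n(m_n-x_n)^2/(2\Gamma_n)<\infty$. The global solutions correspond to the choices with $m_nx_n\ge0$ for all $n$.

Let $u^n$ be obtained from $\bar u$ by changing the sign of $m_n$. Then
$$E(u^n)=\frac{2c_n|x_n|}{\Gamma_n}\le\frac{2c_n\|y_0\|}{\Gamma_n}\,e^{-\mu_nT},\qquad
\|u^n-\bar u\|_{Q_t}^2=\frac{2c_n^2\,(1-e^{-2\mu_nt})}{\mu_n\Gamma_n^2}\,e^{-2\mu_n(T-t)} .$$
In particular, $\|u^n-\bar u\|_Q^2=4c_n^2/\Gamma_n\to0$. The quantities $c_n$ and $\Gamma_n$ are comparable to powers of $\mu_n$. Thus (5.13) would require $\theta T\le2(T-t)$. $\square$

In this example every choice of signs is optimal for $y_0=0$. Hence an exceptional set of initial states is also unavoidable.

Two questions are left open. For nonlinear equations, we do not know whether $T/4$ in Theorem 5.2 can be replaced by $T/2$. Also, our results do not cover the box constraints on the control considered in [17]. Such constraints make $\mathcal N$ merely Lipschitz, whereas (5.7) and (5.8) use the Lipschitz continuity of its derivative.
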